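\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\om}{\omega}
\newcommand{\eN}{\epsilon_N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title{Convergence of unsupervised Legendre--Galerkin neural networks\\ through bifurcations: the stationary Navier--Stokes equations\\ at every Reynolds number}
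\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unsupervised operator network is trained by making a Galerkin residual small on average over a random force. Existing error estimates need a stability constant, and no such constant exists where solutions bifurcate. We show that the randomness of the force can replace it. For the stationary Navier--Stokes equations in two and three dimensions with arbitrary viscosity, the mean-square distance from a prediction to the set of weak solutions is at most $C(\epsilon_N^2+\mathcal{L}^{1/3})$. Here $\mathcal{L}$ is the loss and $\epsilon_N$ is the Galerkin error of the linear Stokes problem. The force may be infinite-dimensional and confined to an arbitrarily small subdomain, the solutions may be non-unique and singular, and the exponent $1/3$ is sharp. We deduce explicit rates as the polynomial degree, the network size and the number of samples grow together. The main tool is a weak-type estimate for approximate solutions of $C^{1,1}$ systems of equations, which needs no assumption on their singularities.
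\end{abstract}

\section{Introduction}

Operator networks approximate the map from the data of a partial differential equation (PDE) to its solution. Supervised training needs many precomputed solutions, and these are most expensive when the equation is nonlinear. The unsupervised Legendre--Galerkin neural network (ULGNet) of Choi, Kim and Hong \cite{CKH} needs none. It predicts the coefficients of a spectral expansion and minimizes the Galerkin residual over randomly drawn forces. Since the loss is all that one observes, the basic question is whether a small loss implies a small error.

For linear elliptic equations, Ko, Yun and Hong \cite{KYH} proved convergence at a fixed polynomial degree, assuming that a Rademacher complexity tends to zero. They named nonlinear equations as a direction for further work. Their argument rests on a lower bound for the eigenvalues of the Galerkin matrix. Rates involving its condition number were obtained in \cite{HKL}, and losses that are uniformly equivalent to the error were developed in \cite{BDO,QDC1}.

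The recent nonlinear theory also rests on stability. Cort\'es Castillo, Dahmen and Gopalakrishnan obtain global estimates for monotone nonlinearities \cite{CDG1}, and estimates under a nonlinear inf-sup condition \cite{CDG2}. Qiu, Dahmen and Chen \cite{QDC2} prove that residual and error are equivalent near a solution branch with a uniformly stable linearization. These results do not apply when a branch ends inside the range of the data, and the local ones require knowing that the prediction is already near the branch. Without uniqueness, the distance to the solution set is the natural error, as noted in \cite{MFDL}. Approximations of set-valued solution maps are studied in \cite{JL,VGPR}.

The obstruction is real. Just beyond a turning point, the solution that has disappeared still has a small residual, although it is far from every true solution. For the Navier--Stokes equations, Foias and Temam \cite{FT} showed that a generic force has only nonsingular solutions (see also \cite{Joly}), and the theory of Brezzi, Rappaz and Raviart \cite{BRR} then gives estimates for that force. However, the best constant in a global residual estimate blows up like the reciprocal of the distance to a turning point. It is not integrable, so averaging such estimates gives nothing.

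The aim of this paper is to prove a global estimate that holds through bifurcations. We consider
\begin{equation}\label{NS}
-\nu\Delta u+(u\cdot\nabla)u+\nabla\pi=f(\cdot\,;\om),\qquad \operatorname{div}u=0\qquad\text{in }I^d=(-1,1)^d,\quad d=2,3,
\end{equation}
with any $\nu>0$, and we write $S(\om)$ for the set of weak solutions. Our main result, Theorem \ref{main}, says that with probability $1-\eta$ over $M$ training forces, every network with $W$ weights and $L$ layers gives a prediction $\widehat u$ such that
\begin{equation}\label{intro}
\EE\,\dist_{H^1}(\widehat u(\om),S(\om))^2\le C\Big(\eN^2+(\LL^M)^{1/3}+\frac{WL\log(WM)+\log(1/\eta)}{M}\Big).
\end{equation}
Here $\LL^M$ is the training loss, $\eN$ is the Galerkin error for the Stokes problem, and $C$ is independent of the degree $N$ and of $W,L,M,\eta$. The hypothesis on the force is a transversality condition. It holds at every viscosity for random series whose terms span the forces on some subdomain, and it holds for every smooth finite-parameter family after a generic shift.

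Three further results complete the picture. The exponent $1/3$ cannot be improved. A training loss below $\varepsilon$ is attained by networks whose size is cubic in the number of basis functions and polylogarithmic in $1/\varepsilon$. The whole Galerkin solution set converges to $S(\om)$ at the rate $\eN$ in root-mean-square Hausdorff distance. To our knowledge, \eqref{intro} is the first global error estimate for residual-trained operator networks that allows bifurcations.

The use of random data to control conditioning has a long history; see Demmel \cite{Demmel}. The usual method bounds the probability of being near a singular problem, for instance by Yomdin's quantitative Sard theorem \cite{Yomdin}. We bound a smaller event, namely that an approximate solution has no exact solution nearby. This gives the sharp order without any classification of singularities.

Section \ref{prelim} describes the method. Section \ref{abs} proves the stability estimate for an abstract nonlinear equation. Section \ref{app} applies it to \eqref{NS}, Section \ref{sharp} proves sharpness, and Section \ref{concl} discusses what remains open.

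\section{Preliminaries and mathematical setting}\label{prelim}

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\BB(x,t)$ for a closed ball. Constants $C,c>0$ may change from line to line. They may depend on the equation and on the law of the force, but never on $N,W,L,M$ or on a tolerance. Probability measures are completed, so projections of Borel sets are measurable.

\subsection{Legendre--Galerkin neural network}

Replacing $(u,f)$ by $(u/\nu,f/\nu^2)$, we take $\nu=1$ and allow forces of any size. We impose either no-slip or periodic boundary conditions. Let $V$ be the space of divergence-free $H^1$ fields that vanish on the boundary, or that are periodic with zero mean. Its inner product is $(u,v)=\int\nabla u:\nabla v$, with norm $\|\cdot\|$. Define the Stokes solution operator $T$ and the maps $B,G,F$ by
\[
(Tf,v)=\int_{I^d} f\cdot v\quad(v\in V),\qquad B(u,v)=T((u\cdot\nabla)v),\qquad G(u)=u+B(u,u),\qquad F=Tf.
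\]
Then $S(\om)=\{u\in V:G(u)=F(\om)\}$. We recall that
\begin{equation}\label{Bprop}
\|B(u,v)\|\le\|u\|_{L^4}\|v\|_{L^4},\qquad (B(u,u),u)=0 .
\end{equation}
As in \cite{KYH}, the parameter $\om$ ranges over a compact probability space $(\Omega,\PP)$. We fix an integer $R\ge\max\{1,\sup_\om\|F(\om)\|\}$, which plays the role of a Grashof number. By \eqref{Bprop}, every solution has norm at most $R$.

In the no-slip case, $V_N$ ($N\ge4$) consists of the polynomial fields in $V$ of degree at most $N$ in each variable. For $d=2$ it is spanned by the curls of tensor products of Shen's functions \cite{Shen}
\[
L_k-\frac{2(2k+5)}{2k+7}L_{k+2}+\frac{2k+3}{2k+7}L_{k+4},
\]
where $L_k$ is the Legendre polynomial. In the periodic case we use trigonometric polynomials. The union of the $V_N$ is dense in $V$. In the no-slip case, this follows by writing a smooth compactly supported solenoidal field as the curl of a compactly supported potential $a$, and approximating $a/\prod_i(1-x_i^2)^2$ in $C^2$ by polynomials. With $P_N$ the orthogonal projection onto $V_N$, we set
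\begin{equation}\label{eps}
\eN=\sup_{\|f\|_{L^2}\le1}\|Tf-P_NTf\| .
\end{equation}
This is the Galerkin error of the Stokes problem. It tends to zero because $T:L^2\to V$ is compact. It is $O(N^{-1})$ in the periodic case and in the two-dimensional no-slip case \cite{BM}.

Let $K=\dim V_N$, and let $\phi_1,\dots,\phi_K$ be an orthonormal basis of $V_N$. For another basis, this amounts to weighting the loss by the inverse of the Stokes stiffness matrix. We identify $V_N$ with $\R^K$ and put $\beta=P_NB$. The Galerkin equations are
\begin{equation}\label{gal}
v+\beta(v,v)=b(\om),\qquad b(\om)=P_NF(\om)=\Big(\int_{I^d} f(\cdot\,;\om)\cdot\phi_k\Big)_{k\le K}.
\end{equation}
A network $\alpha:\R^K\to\R^K$ receives the load vector and returns $v_\alpha(\om)=\alpha(b(\om))$. Its residual, population loss and empirical loss are
\[
r_\alpha=|v_\alpha+\beta(v_\alpha,v_\alpha)-b|,\qquad \LL(\alpha)=\EE\,r_\alpha^2,\qquad \LL^M(\alpha)=\frac1M\sum_{i=1}^M r_\alpha(\om_i)^2,
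\]
where $\om_1,\dots,\om_M$ are independent samples from $\PP$.

\subsection{Feed-forward neural networks}

For $W\ge\max\{K,L,2\}$, let $\NN_{W,L}$ be the class of ReLU networks $\R^K\to\R^K$ with at most $L$ affine layers and at most $W$ nonzero weights and biases. As in \cite{KYH}, the magnitudes of the weights are unrestricted and the final prediction is bounded. We define this prediction $\widehat u_\alpha$ as the radial projection of $v_\alpha$ onto $\BB(0,R)$.

\subsection{Problem formulation}

The loss does not distinguish between solutions, so the quantity to estimate is
\[
\Err(\alpha)=\EE\,\dist(\widehat u_\alpha(\om),S(\om))^2,
\]
with the distance taken in $V$. When the solution is unique, this is the squared $L^2(\Omega;V)$ error. Since $S(\om)\subset\BB(0,R)$,
\begin{equation}\label{clip}
\dist(\widehat u_\alpha,S)\le\min\{\dist(v_\alpha,S),2R\}.
\end{equation}

A scalar example shows what to expect. Consider $u^3-3u=\om$, with $\om$ uniform on $[-3,3]$. For $2<\om<2+\delta$ the value $-1$ has residual less than $\delta$, while the only solution is near $2$. A prediction that equals $-1$ on this interval and is exact elsewhere has loss of order $\delta^3$ and mean-square error of order $\delta$. We shall show that no singularity, in any number of variables, produces a worse order.

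\section{Abstract convergence analysis}\label{abs}

In this section $V$ is any separable Hilbert space, and $X$ is a Banach space that is densely and continuously embedded in $V$. The finite-dimensional subspaces $V_N$ satisfy
\[
\|w-P_Nw\|\le\eN\|w\|_X,\qquad 0<\eN\to0.
\]
We also allow $N=\infty$, with $V_\infty=V$ and $\epsilon_\infty=0$. We study $G(u)=F(\om)$, with solution set $S(\om)$, under the following assumptions.

\begin{enumerate}
\item[(A1)] $G=\mathrm{Id}+\HH$, where $\HH$ is $C^2$, maps bounded sets to relatively compact sets, and has second derivative bounded on bounded sets. Moreover $(G(v),v)\ge c\|v\|^2-C$.
\item[(A2)] If $\|u\|+\|G(u)\|_X\le\rho$, then $\|u\|_X\le C_\rho$, and $\|\psi\|_X\le C_\rho(\|\psi\|+\|DG(u)^*\psi\|_X)$ whenever the right-hand side is finite.
\item[(A3)] $\om=(y,z)\in\Omega=Y\times Z$, where $Y\subset\R^p$ is compact and $Z$ is a compact metric space. Given $z$, the variable $y$ has a density bounded independently of $z$. The map $F:\R^p\times Z\to X$ and its first two $y$-derivatives are continuous.
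\item[(A4)] $\Ran DG(u)+\Ran D_yF(\om)=V$ for all $\om\in\Omega$ and $u\in S(\om)$.
\end{enumerate}

By (A1), $D\HH(u)$ is compact, so $DG(u)$ is Fredholm of index zero. Assumption (A4) allows $DG(u)$ to be singular and $S(\om)$ to be infinite. It will be verified in Proposition \ref{forces}.

For $v\in V_N$, put
\[
r_N(v,\om)=\|P_N(G(v)-F(\om))\|,\qquad S_N(\om)=\{v\in V_N:r_N(v,\om)=0\}.
\]
Testing with $v$ gives
\begin{equation}\label{apriori}
\|v\|\le C(1+r_N(v,\om)),
\end{equation}
and $S_N(\om)\ne\emptyset$ for finite $N$ by Brouwer's theorem. Let $\Sigma=\{(u,\om):u\in S(\om)\}$. We have the following compactness property.
\begin{enumerate}
\item[(C)] If $N_i\to\infty$ (the value $\infty$ being allowed), $v_i\in V_{N_i}$ and $r_{N_i}(v_i,\om_i)\to0$, then a subsequence of $(v_i,\om_i)$ converges to a point of $\Sigma$.
\end{enumerate}
Indeed, the $v_i$ are bounded and $v_i=P_{N_i}(F(\om_i)-\HH(v_i))+o(1)$. In particular, $S(\om)\neq\emptyset$ and $\Sigma$ is compact.

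We shall often use a standard consequence of the contraction principle. Let $h$ be a $C^1$ map between Hilbert spaces, defined on $\BB(x,t)$. If $A$ is an isomorphism with $\|A^{-1}\|\le1/\mu$ and $\|Dh-A\|\le\mu/2$, then
\begin{equation}\label{IFT}
\|h(x_1)-h(x_2)\|\ge\tfrac\mu2\|x_1-x_2\|,\qquad h(\BB(x,t))\supset\BB(h(x),\mu t/2).
\end{equation}

\subsection{Approximate solutions of finite-dimensional systems}

The next lemma takes the place of the eigenvalue bound in the linear theory.

\begin{lemma}\label{key}
Let $g:\BB(0,2)\subset\R^p\to\R^p$ be $C^1$, with $\|Dg\|\le1$ and $\operatorname{Lip}(Dg)\le1$, and let $0<\delta\le s\le1$. Let $\mathcal E$ be the set of $y\in\R^p$ for which some $x\in\BB(0,1)$ satisfies
\begin{equation}\label{witness}
|g(x)-y|\le\delta\qquad\text{and}\qquad y\notin g(\BB(x,s)).
\end{equation}
Then $|\mathcal E|\le C_0^p\,\delta/s$, where $C_0$ is an absolute constant.
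\end{lemma}

\begin{proof}
All constants in this proof are absolute. Call $x$ a \emph{witness} for $y$ if \eqref{witness} holds. Such pairs form a $\sigma$-compact set, so the sets below are measurable. Let $\sigma_1(x)\ge\dots\ge\sigma_p(x)$ be the singular values of $Dg(x)$. Put $\tau=\sigma_{p-1}$, with $\tau=1$ if $p=1$. By Taylor's formula, for $x\in\BB(0,1)$ and $\rho\le1$, the $\delta$-neighbourhood of $g(\BB(x,\rho))$ lies in a box with half-sides
\begin{equation}\label{box}
\sigma_i(x)\rho+\rho^2+\delta,\qquad i=1,\dots,p.
\end{equation}
Also, any subset of $\BB(0,1)$ can be covered by at most $(3/\rho)^p$ balls of radius $\rho$ centred in that subset.

\emph{Step 1: $s<100\sqrt\delta$.} Put $\lambda=\delta/s$, so that $s\le10^4\lambda$ and $\delta\le10^4\lambda^2$. Every witness has $\sigma_p(x)<2\max\{s,\lambda\}$. Otherwise \eqref{IFT}, with $A=Dg(x)$, would give $g(\BB(x,s))\supset\BB(g(x),\delta)$. Cover the witnesses by balls of radius $\lambda$. By \eqref{box},
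\[
|\mathcal E|\le(3/\lambda)^p(C\lambda)^{p-1}C\lambda^2\le C^p\lambda .
\]
From now on we assume $s\ge100\sqrt\delta$.

\emph{Step 2: witnesses with $\tau(x)<100\sqrt\delta$.} These exist only if $p\ge2$. Cover them by balls of radius $\sqrt\delta$. Two of the half-sides in \eqref{box} are at most $C\delta$. The corresponding part of $\mathcal E$ therefore has measure at most
\[
(3/\sqrt\delta)^p(C\sqrt\delta)^{p-2}(C\delta)^2\le C^p\delta .
\]

\emph{Step 3: the remaining witnesses.} Assign to each of them the radius
\[
\rho(x)=\min\{s,\tau(x)\}/100\ge\sqrt\delta .
\]
By Vitali's lemma, they are covered by a subfamily $\BB(x_j,\rho(x_j))$ for which the balls $\BB(x_j,\rho(x_j)/5)$ are disjoint. Thus $\sum_j\rho(x_j)^p\le10^p$.

Fix one ball of this subfamily, and write $\rho,\tau,\sigma_i$ for the values at its centre. After isometries of the domain and the target, the centre is $0$, $g(0)=0$ and $Dg(0)=\operatorname{diag}(\sigma_i)$. Split off the last coordinate by writing $x=(x',t)$, $y=(y',y_p)$ and $g=(g',g_p)$; the primed variables are absent if $p=1$. On the cylinder $\mathcal Z=\{|x'|\le2\rho,\ |t|\le\rho\}$ we have
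\begin{equation}\label{cyl}
\|D_{x'}g'-\operatorname{diag}(\sigma_1,\dots,\sigma_{p-1})\|\le3\rho\le\tau/2,\qquad|\partial_tg'|\le3\rho,\qquad|D_{x'}g_p|\le3\rho .
\end{equation}

Suppose that $y$ has a witness $x_0=(x_0',t_0)\in\BB(0,\rho)$. For all $|t|\le\rho$,
\[
|g'(x_0',t)-y'|\le\delta+6\rho^2\le\tau\rho/2 .
\]
By \eqref{IFT}, the equation $g'(\xi,t)=y'$ has a solution $\xi(t)\in\BB(x_0',\rho)$, and it has no other solution with $|\xi|\le2\rho$. Uniqueness and compactness make $\xi$ continuous. Hence
\[
J(y')=g_p\big(\mathcal Z\cap\{g'=y'\}\big)
\]
is an \emph{interval}, which depends only on $y'$. Since $\mathcal Z\subset\BB(x_0,s)$, condition \eqref{witness} gives $y_p\notin J(y')$. On the other hand, $|\xi(t_0)-x_0'|\le2\delta/\tau$ by \eqref{IFT}, so \eqref{cyl} gives
\[
\dist(y_p,J(y'))\le\delta+6\rho\delta/\tau\le2\delta .
\]
For each $y'$, the possible values of $y_p$ thus have measure at most $4\delta$.

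By \eqref{box}, $|y_i|\le2\sigma_i\rho$ for $i<p$, so $y'$ ranges over a set of measure at most $(4\rho)^{p-1}\tau$. Since $\tau/\rho\le100/s$, the ball contributes at most $100(4\rho)^p\delta/s$ to $|\mathcal E|$. Summing over the subfamily completes the proof.
\end{proof}

\begin{remark}
The lemma does not follow from a bound on the neighbourhood of the critical values. For $g(x)=\frac h2(x+h\sin(x/h))$ and $\delta=h^2$, their $\delta$-neighbourhood has measure of order $\sqrt\delta$. Step 3 gains because it counts only the endpoints of $J(y')$.
\end{remark}

\subsection{Residual and discretization errors}

We next parametrize the continuous and the discrete solutions by a common variable. The squared error in (iii) below comes from duality. It extends the superconvergence of simple turning points in \cite[Part II]{BRR}.

\begin{lemma}\label{chart}
Every point of $\Sigma$ has an open neighbourhood $\mathcal O\subset V\times\Omega$ and constants $a,N_0,C$ with the following property. For each $z$ occurring in $\mathcal O$ and each $N_0\le N\le\infty$, there is a map $(u_N,g_N):\BB(0,2a)\subset\R^p\to V_N\times\R^p$, of $C^2$ norm at most $C$, such that:
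\begin{enumerate}
\item[\rm(i)] $r_N(u_N(x),(g_N(x),z))=0$ for all $x$;
\item[\rm(ii)] if $v\in V_N$ and $(v,(y,z))\in\mathcal O$, then for some $x\in\BB(0,a)$,
\[
\|v-u_N(x)\|+|y-g_N(x)|\le Cr_N(v,(y,z));
\]
\item[\rm(iii)] $\|u_N(x)-u_\infty(x)\|\le C\eN$ and $|g_N(x)-g_\infty(x)|\le C\eN^2$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the point be $(u_*,(y_*,z_*))$, and write $w=(u,y)$ and $w_*=(u_*,y_*)$. By (A4), the operator $[DG(u_*),-D_yF(y_*,z_*)]$ is onto, and so its kernel has dimension $p$. Choose $\ell_1,\dots,\ell_p\in X\times\R^p$ so close to an orthonormal basis of this kernel that $\Lambda w=((w,\ell_i))_{i\le p}$ is injective on it. Define
\[
\Phi_N(w)=\big(\Lambda(w-w_*),\ u+P_N(\HH(u)-F(y,z))\big)\in\R^p\times V .
\]
The derivative $A$ of $\Phi_\infty$ at $w_*$, for $z=z_*$, is an isomorphism. Put $\mu=1/\|A^{-1}\|$.

Since $D\HH(u_*)$ and $D_yF$ are compact, $P_ND\HH(u_*)$ and $P_ND_yF$ converge to them in operator norm. Hence there are $\rho>0$, $N_0$ and an open neighbourhood $Z_*$ of $z_*$ such that, for $N\ge N_0$ and $z\in Z_*$,
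\[
\|D\Phi_N-A\|\le\mu/2\ \text{ on }\BB(w_*,\rho),\qquad\|\Phi_N(w_*)\|\le a:=\mu\rho/8 .
\]
By \eqref{IFT}, $w_N(x)=(u_N(x),g_N(x))=\Phi_N^{-1}(x,0)$ is defined for $|x|\le2a$. It is uniformly bounded in $C^2$, since $D\Phi_N^{-1}$ and $D^2\Phi_N$ are uniformly bounded. The defining equation forces $u_N(x)\in V_N$ and gives (i).

Let $\mathcal O=\{\|w-w_*\|<\rho,\ |\Lambda(w-w_*)|<a,\ z\in Z_*\}$. For $w=(v,y)$ as in (ii), take $x=\Lambda(w-w_*)$. Then $\|\Phi_N(w)-(x,0)\|=r_N(v,(y,z))$, and \eqref{IFT} gives (ii).

For (iii), fix $x$ and put $e=w_N-w_\infty$. We have $\Phi_N(w_\infty)=(x,u_\infty-P_Nu_\infty)$, and $\|u_\infty\|_X\le C$ by (A2). Thus $\|e\|\le C\eN$. The full residual $r=G(u_N)-F(g_N,z)$ therefore satisfies $\|r\|\le C\eN$ and $P_Nr=0$. Taylor's formula gives
\[
D\Phi_\infty(w_\infty)e=(0,r)+O(\eN^2).
\]
Given a unit vector $\xi\in\R^p$, solve $D\Phi_\infty(w_\infty)^*(\lambda,\psi)=(0,\xi)$. Then $|\lambda|+\|\psi\|\le C$. Moreover, $-DG(u_\infty)^*\psi$ is the $V$-component of $\sum_i\lambda_i\ell_i$, so $\|\psi\|_X\le C$ by (A2). Consequently
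\[
\xi\cdot(g_N-g_\infty)=(\psi,r)+O(\eN^2)=(\psi-P_N\psi,r)+O(\eN^2)=O(\eN^2).\qedhere
\]
\end{proof}

We can now control all approximate solutions at once. Define the worst error at tolerance $\delta$ by
\[
E_{N,\delta}(\om)=\sup\{\dist(v,S(\om)):v\in V_N,\ r_N(v,\om)\le\delta\}.
\]

\begin{theorem}\label{stab}
Assume {\rm(A1)--(A4)}. There is a constant $C$ such that, for all $N\le\infty$, $\delta\ge0$ and $s>0$,
\begin{equation}\label{weak}
\PP\big(E_{N,\delta}>C\eN+s\big)\le C\,\frac{\delta+\eN^2}{s}.
\end{equation}
Moreover, the Hausdorff distance $d_H$ between the solution sets satisfies
\begin{equation}\label{haus}
\EE\,d_H(S_N(\om),S(\om))^2\le C\eN^2 .
\end{equation}
\end{theorem}

\begin{proof}
Cover $\Sigma$ by finitely many neighbourhoods from Lemma \ref{chart}. By (C), there are $N_0$ and $\delta_0>0$ such that $(v,\om)$ lies in one of them whenever $N\ge N_0$, $v\in V_N$ and $r_N(v,\om)\le\delta_0$. We take $N_0$ large enough for all these charts.

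By \eqref{apriori}, $E_{N,\delta}\le C(1+\delta)$. If $N<N_0$ or $\delta>\delta_0$, it follows that $E_{N,\delta}\le C_1(\eN+\delta)$. Then \eqref{weak} holds with $C=C_1$, because the left side vanishes for $s\ge C_1\delta$ and the right side exceeds one otherwise.

Now let $N\ge N_0$ and $\delta\le\delta_0$. Put $t=\delta+\eN^2$, which we may assume positive. Fix a chart and $z$. If $(v,(y,z))$ lies in the chart and has residual at most $\delta$, then (ii) and (iii) give $x\in\BB(0,a)$ with
\[
|y-g_\infty(x)|\le Ct,\qquad\|v-u_\infty(x)\|\le C(\delta+\eN).
\]
Apply Lemma \ref{key} to a rescaling of $g_\infty$. For $Ct\le\sigma\le a$, it gives an exceptional set of $y$ that has measure at most $Ct/\sigma$ and does not depend on $v$. Outside this set there is $\tilde x\in\BB(x,\sigma)$ with $g_\infty(\tilde x)=y$. Then
\[
u_\infty(\tilde x)\in S(y,z),\qquad\|v-u_\infty(\tilde x)\|\le C(\eN+\sigma).
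\]
We use the density bound in (A3), integrate over $z$ and sum over the charts. This yields
\[
\PP\big(E_{N,\delta}>C(\eN+\sigma)\big)\le Ct/\sigma
\]
for all $\sigma$ up to a fixed positive number, the range $\sigma<Ct$ being trivial. Since $E_{N,\delta}\le C$, monotonicity in $\sigma$ extends the bound to all $\sigma$ with a larger constant. This proves \eqref{weak}.

For \eqref{haus}, we may assume $N\ge N_0$. One half of the Hausdorff distance is $E_{N,0}$. For the other half, let $u\in S(y,z)$. In some chart, $(u,y)=(u_\infty(x),g_\infty(x))$ with $|x|\le a$, so $|y-g_N(x)|\le C\eN^2$ and $\|u-u_N(x)\|\le C\eN$. We repeat the argument with $(u_N,g_N)$ in place of $(u_\infty,g_\infty)$ and obtain
\[
\PP\big(d_H(S_N,S)>C\eN+s\big)\le C\eN^2/s .
\]
As $d_H\le C$, integration against $2s\,\mathrm ds$ over a bounded interval gives \eqref{haus}.
\end{proof}

\begin{corollary}\label{cor}
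Let $v:\Omega\to V_N$ be measurable, and let $\ell,\gamma\ge0$ satisfy
\[
\PP\big(r_N(v(\om),\om)>\delta\big)\le\ell\delta^{-2}+\gamma\qquad\text{for all }\delta>0 .
\]
Then, for all $s,s_0>0$,
\begin{align}
\PP\big(\dist(v,S)>C\eN+s\big)&\le C(\ell/s^2)^{1/3}+C\eN^2/s+\gamma,\label{tail}\\
\EE\min\{\dist(v,S),s_0\}^2&\le C(s_0)\big(\eN^2+\ell^{1/3}+\gamma\big).\label{ms}
\end{align}
\end{corollary}

\begin{proof}
By \eqref{weak}, the probability in \eqref{tail} is at most $\ell\delta^{-2}+\gamma+C(\delta+\eN^2)/s$. Take $\delta=(\ell s)^{1/3}$, or let $\delta\to0$ if $\ell=0$. Integrating \eqref{tail} against $2s\,\mathrm ds$ over $(0,s_0)$ gives \eqref{ms}.
\end{proof}

\begin{remark}
Markov's inequality allows $\ell=\EE\,r_N^2$ and $\gamma=0$. Outside an event of probability $\theta$, the error is then at most $C(\eN+\eN^2/\theta+\theta^{-3/2}\ell^{1/2})$. Thus the rate of the linear theory survives at every fixed confidence level.
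\end{remark}

\section{Application to the stationary Navier--Stokes equations}\label{app}

We return to the setting of Section \ref{prelim}. Let $X=T(L^2)$, normed by $\|w\|_X=\inf\{\|f\|_{L^2}:Tf=w\}$, so that \eqref{eps} is the approximation constant of Section \ref{abs}. The operator $T$ is bounded from $L^2$ to $H^2$; for the no-slip square and cube, see \cite{KO,Dauge}. Hence $X=V\cap H^2$, with equivalent norms.

\subsection{Verification of the assumptions}

\begin{lemma}\label{A12}
The map $G(u)=u+B(u,u)$ satisfies {\rm(A1)} and {\rm(A2)}.
\end{lemma}

\begin{proof}
Assumption (A1) follows from \eqref{Bprop} and the compactness of $V\subset L^4$. The operator $\nabla T$ maps $L^{6/5}$ to $L^2$ and $L^2$ to $L^6$. By interpolation it maps $L^{3/2}$ to $L^3$. Write $u=G(u)-T((u\cdot\nabla)u)$. Since $(u\cdot\nabla)u$ is bounded in $L^{3/2}$, we obtain a bound on $\nabla u$ in $L^3$. Then $(u\cdot\nabla)u$ is bounded in $L^2$, and so $u$ is bounded in $X$. Finally,
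\begin{equation}\label{adj}
DG(u)^*\psi=\psi+T\Big(-(u\cdot\nabla)\psi+\sum_k\psi_k\nabla u_k\Big),
\end{equation}
and the argument of $T$ has $L^2$ norm at most $C(\|u\|_{L^\infty}+\|\nabla u\|_{L^3})\|\psi\|$. This gives (A2).
\end{proof}

We call a random force \emph{admissible} if $F=Tf$ satisfies (A3) and (A4).

\begin{proposition}\label{forces}
The following forces are admissible, whatever their size.
\begin{enumerate}
\item[\rm(a)] The series $f=f_0+\sum_{j\ge1}\om_jf_j$, where the $\om_j\in[-1,1]$ are independent with bounded densities, $\sum_{j\ge0}\|f_j\|_{L^\infty}<\infty$, and the closed $L^2$-span of $\{f_j\}_{j\ge1}$ contains $C_c^\infty(D_0)^d$ for some nonempty open set $D_0\subset I^d$.
\item[\rm(b)] The family $f(y)+h$, where $f:\R^p\to L^2(I^d)^d$ is any $C^\infty$ map, $y$ has a bounded density with compact support $Y$, and $h$ belongs to an open dense subset of $L^2(I^d)^d$ determined by $f$ and $Y$.
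\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $u\in S(\om)$, and let $\psi$ be orthogonal to $\Ran DG(u)$ and to every $Tf_j$, $j\ge1$. Then $\psi\in H^2$ by (A2), and $\psi=0$ on $D_0$. By \eqref{adj}, the field $-\Delta\psi-(u\cdot\nabla)\psi+\sum_k\psi_k\nabla u_k$ is a gradient. Taking the curl, we find that $\zeta=\operatorname{curl}\psi$ satisfies
\[
|\Delta\zeta|\le C\big(|u||\nabla\zeta|+|\nabla u||\nabla\psi|\big),\qquad|\Delta\psi|\le C|\nabla\zeta| .
\]
Since $f-(u\cdot\nabla)u\in L^6$, interior Stokes regularity gives $u\in W^{2,6}_{\rm loc}\subset C^1$. Thus $\Psi=(\psi,\zeta)\in H^2_{\rm loc}$ satisfies $|\Delta\Psi|\le C|\nabla\Psi|$ locally. By the classical unique continuation theorem \cite{Aronszajn}, such a function vanishes on a connected domain if it vanishes on an open subset. Hence $\psi=0$. (More general continuation results for the Stokes system are in \cite{Fabre}.)

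Since $\Ran DG(u)$ is closed and has finite codimension, it spans $V$ together with finitely many $Tf_j$. Surjectivity is an open condition and $\Sigma$ is compact, so a single list $Tf_1,\dots,Tf_p$ works on all of $\Sigma$. Take $y=(\om_j)_{j\le p}$ and $z=(\om_j)_{j>p}$, with the product topology.

(b) Assumption (A3) holds with $Z$ a point. The set of $h$ satisfying (A4) is open, again by compactness of the solution set and openness of surjectivity. To prove density, fix $h$. By compactness there are $h_1,\dots,h_q\in L^2$ such that the $Tf$-images $Th_i$ and $\Ran DG(u)$ span $V$ at every solution with $y\in Y$. The same holds for the forces $f(y)+h+\sum_it_ih_i$ when $t$ is small and $y$ is near $Y$. The corresponding triples $(u,y,t)$ therefore form a smooth manifold of dimension $p+q$. By Sard's theorem, almost every small $t$ is a regular value of $(u,y,t)\mapsto t$. For such $t$, each $Th_i$ lies in $\Ran DG(u)+\Ran D_yF$ at every solution, which gives (A4).
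\end{proof}

\subsection{Approximation error}

A continuous choice of solution need not exist, so we cannot appeal to uniform approximation of a target function. Instead we build a network that solves \eqref{gal}. We first eliminate the high modes, following the idea of Foias and Temam \cite{FT}.

Let $e_k$ be the Stokes eigenfunctions, orthonormal in $V$. By comparison with the Laplacian, their eigenvalues satisfy $\lambda_k\ge ck^{2/d}$. For $h\in V^\sharp=\{e_1,\dots,e_m\}^\perp$, interpolation gives $\|h\|_{L^3}\le C\lambda_{m+1}^{-1/4}\|h\|$. We can thus fix $1\le m\le CR^{2d}$, with $C$ depending only on $d$, such that
\begin{equation}\label{small}
|(B(u,v),h)|\le\|u\|_{L^6}\|v\|\|h\|_{L^3}\le\frac{\|u\|\|v\|\|h\|}{64R}\qquad(u,v\in V,\ h\in V^\sharp).
\end{equation}

\begin{lemma}\label{series}
Let $\Gamma$ be a bilinear map on a Hilbert space with $\|\Gamma\|\le1/(32R)$. For $\|a\|\le4R$, the equation $v+\Gamma(v,v)=a$ has a unique solution $U(a)$ in $\BB(0,8R)$, and $\|DU\|\le2$, $\|D^2U\|\le1/(2R)$. If
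\begin{equation}\label{rec}
U_1=a,\qquad U_i=-\sum_{j=1}^{i-1}\Gamma(U_j,U_{i-j}),
\end{equation}
then $\|U(a)-\sum_{i\le J}U_i\|\le8R\,2^{-J}$.
\end{lemma}

\begin{proof}
The map $v\mapsto a-\Gamma(v,v)$ sends $\BB(0,8R)$ into $\BB(0,6R)$ and has Lipschitz constant $1/2$ there. Differentiating the equation gives the bounds on $DU$ and $D^2U$. The number of bracketings of $i$ factors is at most $4^{i-1}$, so $\|U_i\|\le(4\|\Gamma\|\|a\|)^{i-1}\|a\|\le4R\,2^{1-i}$. Hence $\sum_iU_i$ converges in $\BB(0,8R)$, and it solves the equation.
\end{proof}

\begin{theorem}\label{approx}
There are constants $C,c$, depending only on $R$ and $d$, with the following property. Let $0<\varepsilon<1/2$, $L\ge C\log^c(K/\varepsilon)$ and $W\ge K^3L$. For every $M$ and every choice of $\om_1,\dots,\om_M$, some $\alpha\in\NN_{W,L}$ satisfies $\max_ir_\alpha(\om_i)\le\varepsilon$.
\end{theorem}

\begin{proof}
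\emph{Step 1: reduction to at most $m$ unknowns.} Let $Q$ be the orthogonal projection of $V_N$ onto $V_N\cap V^\sharp$. Then $m'=\dim\ker Q\le m$, and $\|Q\beta\|\le1/(64R)$ by \eqref{small}. After an orthogonal change of coordinates, which costs $O(K^2)$ weights, $\ker Q$ is spanned by the first $m'$ coordinate vectors.

Let $h=2^{-J}\le1/(64R)$ and $|b|\le R$. Round the entries of $\beta$ and $b$ to dyadic numbers with $O(J+\log K)$ bits, so that $\|\tilde\beta-\beta\|\le h$ and $|\tilde b-b|\le h$. Apply Lemma \ref{series} with $\Gamma=Q\tilde\beta$. For $x\in\ker Q$ with $|x|\le2R$, set
\[
v_J(x)=\sum_{i\le J}U_i(x+Q\tilde b),\qquad\varrho(x)=v_J(x)+\tilde\beta(v_J(x),v_J(x))-\tilde b .
\]
Let $v_*$ solve \eqref{gal}, so that $|v_*|\le R$, and put $x_*=v_*-Qv_*$. Then $v_*+\Gamma(v_*,v_*)=x_*+Q\tilde b+O(h)$, and Lemma \ref{series} gives $|v_J(x_*)-v_*|\le Ch$. Using the same lemma for the second inequality, we obtain
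\begin{equation}\label{varrho}
|\varrho(x_*)|\le C_1h,\qquad|\varrho(x)-\varrho(x')|\le C(|x-x'|+h),
\end{equation}
where $C_1$ is an integer depending only on $R$ and $d$.

\emph{Step 2: a Boolean circuit.} The function $|\varrho|^2$ is a polynomial of degree at most $4J$ in $m'$ variables. By \eqref{rec}, its coefficients and those of $v_J$ can be computed exactly from $\tilde b$ with $CK^3J^{c}$ additions and multiplications. Summing along binary trees, we arrange these operations in $CJ\log(KJ)$ parallel rounds. Every intermediate quantity is a polynomial of degree $O(J)$ in the rounded data, of magnitude at most $(CK)^{CJ}$. It is therefore a dyadic number with $O(J(J+\log K))$ bits.

For a fixed number of variables and inequalities, the solvability over $\R$ of a system of polynomial inequalities with integer coefficients is decidable in time polynomial in the degree and the bit length \cite[Theorem 1.1]{Renegar}. So we can decide in time $(J+\log K)^c$ whether a dyadic box contains a point with $|x|^2\le R^2$ and $|\varrho(x)|^2\le C_1^2h^2$. By \eqref{varrho}, the box $[-R,R]^{m'}$ does. After $O(J)$ bisections we find such a box of diameter at most $h$. Let $\hat x$ be one of its corners, and output $v=v_J(\hat x)$. By \eqref{varrho} and $|v|\le8R$,
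\[
|v+\beta(v,v)-b|\le Ch\le\varepsilon
\]
for a suitable $J\le C\log(1/\varepsilon)$.

A computation of time $t$ can be simulated by a Boolean circuit of size $O(t^2)$. Thus $\tilde b\mapsto v$ is computed by a circuit of size $CK^3\log^c(K/\varepsilon)$ and depth $C\log^c(K/\varepsilon)$, in which $\tilde\beta$ is fixed.

\emph{Step 3: a ReLU network.} On bits, NOT is $1-a$ and AND is $(a+a'-1)_+$. Carrying bits through intermediate layers multiplies the size by at most the depth, and the output is an affine function of its bits.

It remains to produce $\tilde b$. The binary digits of $t=(b_i+R)/(4R)$ are given successively by
\[
d_k=\chi\Big(t-\sum_{j<k}2^{-j}d_j-2^{-k}\Big),\qquad\chi=\mathbf 1_{[0,\infty)}.
\]
Replace $\chi(s)$ by $(s/\kappa+1)_+-(s/\kappa)_+$, which agrees with it outside $(-\kappa,0)$. For small $\kappa>0$, all the required digits are then exact on the finitely many inputs $b(\om_i)$. The size of the network does not depend on $\kappa$. Increasing $C$ and $c$ completes the proof.
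\end{proof}

\subsection{Generalization error}

Corollary \ref{cor} needs only the distribution of the residual. We therefore estimate its level sets directly, which keeps the sampling error outside the cube root. The layerwise counting argument is the one used in \cite{BHLM}.

\begin{lemma}\label{gen}
Let $0<\eta<1$. With probability at least $1-\eta$ over the samples, for all $\alpha\in\NN_{W,L}$ and $\delta>0$,
\[
\PP(r_\alpha>\delta)\le\frac{2\LL^M(\alpha)}{\delta^2}+C\,\frac{WL\log(WM)+\log(1/\eta)}{M}.
\]
\end{lemma}

\begin{proof}
Let $\Pi(n)$ be the largest number of subsets that the sets $\{r_\alpha^2>t\}$ cut out of $n$ points. Hidden neurons without a nonzero incoming parameter can be deleted, so all widths are at most $W$. There are then at most $W^{CW}$ choices for the depth and for the positions of the nonzero parameters. Fix one of them.

By Warren's theorem \cite{Warren}, $q$ real polynomials of degree at most $k$ in $w$ variables have at most $(Cqk)^w$ sign patterns. Once the signs in the earlier layers are fixed on the $n$ inputs, the at most $nW$ preactivations of the next layer are polynomials of degree at most $L$ in the parameters. Once all hidden signs are fixed, the $n$ numbers $r_\alpha^2-t$ are polynomials of degree at most $4L$ in the parameters and $t$. Hence
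\[
\Pi(n)\le W^{CW}(CnWL)^{(W+1)L},\qquad\log\Pi(2M)\le CWL\log(WM).
\]
Let $\PP_M$ be the empirical measure. The Vapnik--Chervonenkis relative deviation inequality \cite[Theorem 5.1]{BBL} gives, with probability at least $1-\eta$ and for all these sets $A$,
\[
\PP(A)\le2\PP_M(A)+4\,\frac{\log\Pi(2M)+\log(4/\eta)}{M}.
\]
Finally, $\PP_M(r_\alpha>\delta)\le\LL^M(\alpha)/\delta^2$.
\end{proof}

\subsection{Main theorem and convergence of approximate solutions}

\begin{theorem}\label{main}
Consider \eqref{NS} with $d\in\{2,3\}$, any viscosity, no-slip or periodic boundary conditions, and an admissible random force. There are constants $C,c$, independent of $N,W,L,M$ and $\eta\in(0,1)$, such that the following hold.
\begin{enumerate}
\item[\rm(i)] We have $\EE\,d_H(S_N,S)^2\le C\eN^2$, and every measurable $\alpha:\R^K\to\R^K$ satisfies
\begin{equation}\label{pop}
\Err(\alpha)\le C\big(\eN^2+\LL(\alpha)^{1/3}\big).
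\end{equation}
\item[\rm(ii)] With probability at least $1-\eta$, every $\alpha\in\NN_{W,L}$ satisfies
\[
\Err(\alpha)\le C\Big(\eN^2+\LL^M(\alpha)^{1/3}+\frac{WL\log(WM)+\log(1/\eta)}{M}\Big).
\]
\item[\rm(iii)] Let $M\ge2$. For a suitable $L\le C\log^c(KM)$ and $W=K^3L$, with probability at least $1-\eta$, every $\widehat\alpha\in\NN_{W,L}$ that minimizes $\LL^M$ to within $M^{-3}$ satisfies
\[
\Err(\widehat\alpha)\le C\Big(\eN^2+\frac{K^3\log^{2c+1}(KM)+\log(1/\eta)}{M}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{A12} and admissibility, (A1)--(A4) hold. The first claim in (i) is \eqref{haus}. For \eqref{pop}, combine \eqref{clip} with \eqref{ms}, taking $s_0=2R$, $\ell=\LL(\alpha)$ and $\gamma=0$. For (ii), take $\ell$ and $\gamma$ from Lemma \ref{gen} instead. For (iii), Theorem \ref{approx} with $\varepsilon=M^{-3/2}$ gives $\LL^M(\widehat\alpha)\le2M^{-3}$, and we apply (ii).
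\end{proof}

Part (ii) applies to the output of any optimizer. Part (iii) gives joint convergence in the degree, the network size and the sample size. For example, if $d=2$ then $K=O(N^2)$. Up to logarithmic factors, $N^6$ weights and $N^8$ samples then give a root-mean-square $H^1$ error $O(N^{-1})$. These powers of $N$ depend neither on the Reynolds number nor on the number of random parameters.

\subsection{Dependence on the Reynolds number}

The constants above come from a compactness argument. When the low modes of the force have a density, the stability constant of the continuous problem can be made explicit.

\begin{proposition}\label{explicit}
Let $m\le CR^{2d}$ be as in \eqref{small}, and let $Q$ be the orthogonal projection onto $V^\sharp$. Suppose that, given $QF$, the vector $y=F-QF\in\R^m$ has density at most $\kappa^m$. Then, with $C$ depending only on $d$,
\[
\PP(E_{\infty,\delta}>s)\le(C\kappa R^2)^m\,\delta/s\qquad\text{for all }\delta,s>0 .
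\]
\end{proposition}

\begin{proof}
Since $|y|\le R$, we have $\kappa\ge1/(2R)$. So we may assume $s\ge C_2\delta$ for a large constant $C_2$. Since $E_{\infty,\delta}\le2R+\delta$, we may also assume $s\le3R$ and $\delta\le R/2$.

Condition on $QF$ and apply Lemma \ref{series} with $\Gamma=QB$. For $x\in\ker Q$ with $|x|\le3R$, set
\[
u(x)=U(x+QF),\qquad g(x)=(\mathrm{Id}-Q)G(u(x)).
\]
Then $QG(u(x))=QF$, $\|Dg\|\le CR$ and $\|D^2g\|\le C$.

Suppose that $r=G(v)-F$ has norm at most $\delta$. Then $\|v\|\le3R/2$ and $v=U(x+QF+Qr)$, where $x=v-Qv$. Hence $\|v-u(x)\|\le2\delta$ and $|g(x)-y|\le CR\delta$. If $y\in g(\BB(x,s/4))$, it follows that $\dist(v,S)\le2\delta+s/2\le s$. Apply Lemma \ref{key} to $\xi\mapsto g(3R\xi/2)/(CR^2)$, with tolerance $C\delta/R$ and radius $s/(6R)$. The exceptional values of $y$ have measure at most $(CR^2)^m\delta/s$, which proves the claim.
\end{proof}

\section{Sharpness of the exponent}\label{sharp}

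The exponent $1/3$ is attained as soon as the number of solutions varies.

\begin{theorem}\label{lower}
Let the force be as in Proposition \ref{forces}{\rm(a)}, with the $\om_j$ uniform on $[-1,1]$. Suppose that the cardinality $\#S(\om)\in\mathbb N\cup\{\infty\}$ is not almost surely constant. Then there are $s,c,C>0$ such that, for all small $\delta>0$,
\[
\PP(E_{\infty,\delta}>s)\ge c\delta .
\]
Moreover, for each such $\delta$ and all sufficiently large $N$, some ReLU network satisfies $\LL(\alpha)\le C\delta^3$ and $\Err(\alpha)\ge c\delta$. Hence \eqref{pop} fails with any exponent greater than $1/3$.
\end{theorem}

\begin{proof}
If $\#S$ were almost surely unaffected by resampling each single coordinate, it would be almost surely constant by Kolmogorov's zero-one law. So there is an index $j$ such that $\#S$ is not almost everywhere constant along a positive-measure set of lines in the direction $\om_j$. Increase $p$ so that $p\ge j$.

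For fixed $z$, (A4) shows that $\{(u,y)\in V\times(-1,1)^p:u\in S(y,z)\}$ is a real-analytic submanifold of dimension $p$. Apply Sard's theorem to its projection onto $(y_i)_{i\ne j}$. For almost every line, parametrized by $t=\om_j$, the set
\[
\mathcal C=\{(u,t):|t|<1,\ u\in S(t)\}
\]
is a one-dimensional analytic submanifold. The function $t:\mathcal C\to(-1,1)$ is proper.

Suppose that this function has no strict local extremum. On each component it is then either constant or a local homeomorphism, by analyticity. The constant components account for only countably many values of $t$. On the union of the other components, $t$ is a proper local homeomorphism, so its fibres have constant cardinality. Thus $\#S$ is almost everywhere constant on the line.

Consequently, on a positive-measure set of lines there is a strict local extremum $(u_*,t_*)$. For $t$ close to $t_*$ on one side, $S(t)$ misses a fixed ball around $u_*$, while the residual of $u_*$ is $|t-t_*|\|Tf_j\|$. After passing to a subset of lines of positive outer measure, the radius of this ball and the length of this interval are bounded below. Hence, for some $s>0$, Fubini's theorem shows that the event
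\[
A_\delta=\{\om:\ r_\infty(v,\om)<\delta\text{ and }\dist(v,S(\om))>s\text{ for some }v\in\BB(0,R)\}
\]
has probability at least $c\delta$ for all small $\delta$. By \eqref{weak}, its probability is also at most $C\delta$.

Fix a dense sequence in $\BB(0,R)$. On $A_\delta$, let $v(\om)$ be its first member that satisfies the two defining inequalities. Elsewhere, let $v(\om)$ be its first member with residual less than $\delta^2$. Then $v$ is a measurable function of $F$, and
\[
\EE\,r_\infty(v,\om)^2\le C\delta^3,\qquad\EE\dist(v,S)^2\ge cs^2\delta .
\]
Approximate $v$ in $L^4(\Omega;V)$ first by $\varphi(F)$ with $\varphi$ bounded and continuous, then by $P_N\varphi(P_NF)$ with $N$ large, and finally by a ReLU network, using universal approximation on a compact set. Since $G$ is quadratic and $r_N\le r_\infty$, both inequalities pass to the network with adjusted constants. Taking $N$ so large that $\eN^2\le\delta^2$ gives the last assertion.
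\end{proof}

\begin{remark}
The hypothesis holds if the range of $f$ contains both zero and a force with two nonsingular solutions. Indeed, uniqueness near the first and non-uniqueness near the second hold on nonempty open subsets of $\Omega$.

Such forces exist in the periodic case. Yudovich \cite{Yudovich} showed that the force $\lambda(\sin2\pi x_2,0)$ has a smooth solution $u'$ besides the shear flow, for an interval of amplitudes $\lambda$. Both are also solutions for $d=3$. Since $DG(tu)=\mathrm{Id}+tD\HH(u)$ with $D\HH(u)$ compact, the singular points on any ray are discrete. We may therefore choose $\lambda$ so that the shear flow is nonsingular, and then $t$ near $1$ so that $tu'$ is nonsingular. By the inverse function theorem, a smooth force $f_1$ with $Tf_1=G(tu')$ has two nonsingular solutions. Taking this $f_1$ and $f_0=0$ shows that Theorem \ref{main} is sharp. We have not verified non-uniqueness in the no-slip cube.
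\end{remark}

\section{Conclusion}\label{concl}

For a random force, the Galerkin residual controls the distance to the solution set of the stationary Navier--Stokes equations at every Reynolds number. The discretization error keeps the order of the linear problem. Bifurcations lower the exponent of the loss in the mean-square error from $1$ to exactly $1/3$. The stability theorem uses only (A1)--(A4), so it also covers other conforming Galerkin spaces and other nonlinearities that satisfy these assumptions.

Several questions remain. We have shown that networks with small loss exist and that every such network is accurate, but not that gradient descent finds one. The constants grow with the Reynolds number, and the bound in Proposition \ref{explicit} is exponential in a power of it. Finally, the residual cannot tell a dynamically stable solution from an unstable one, so selecting a physical branch requires an additional term in the loss.

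\end{document}
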